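# A SHORT PROOF OF THE JOHNS–VAN RYZIN CONVERGENCE RATES FOR EMPIRICAL BAYES TWO-ACTION PROBLEMS. CONTINUOUS CASE

Claude

*Autonomous unpublished manuscript*

**1. Introduction and summary.** Johns and Van Ryzin [4] bounded the excess risk of kernel empirical Bayes tests in two parameterizations of a continuous exponential family. Their main results, Theorems 3 and 4 of [4], assume a prior with finite mean, $r$ continuous derivatives of the family in $x$, and four integrability conditions indexed by $\delta\in(0,2)$. For one-sided kernels of order $r$ and a bandwidth of exact order $n^{-1/(2r+1)}$, the rates are $O(n^{-(r-1)\delta/(2r+1)})$ in the first parameterization ($r\ge2$) and $O(n^{-r\delta/(2r+1)})$ in the second ($r\ge1$). We give a short, self-contained proof of both theorems, for the same rules and under the same hypotheses. It also replaces $O$ by $o$.

The proof in [4] splits a fractional moment into three terms, bounds the variance and the bias of a density estimate, does the same for a derivative estimate, and compares the resulting orders. Here one inequality, Lemma 2, replaces those calculations. The test statistic is a sample mean $n^{-1}\sum\varphi(X_j)$, and the quantity it estimates is *exactly* $\int\varphi p$, where $p$ is a local Taylor polynomial of the marginal density. At the prescribed bandwidth, the density is within $O(n^{-1/2})$ of $p$ in $L^2$ on the support of $\varphi$. By the Schwarz inequality, the entire mean square error is therefore $O(n^{-1}\int\varphi^2)$. The rates can then be read off from the size of $\varphi$.

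Section 2 defines the rules. Section 3 proves three lemmas, and Section 4 deduces the two theorems. Section 5, which the proofs do not use, is an example about the bandwidth condition. Section 6 discusses related work.

The decision problem is as follows. A parameter $\Lambda$ has distribution $G$ with $E|\Lambda|<\infty$, and given $\Lambda=\lambda$ the observation has Lebesgue density $f_\lambda$. Deciding that $\lambda\le c$ costs $b(\lambda-c)^+$, and deciding that $\lambda>c$ costs $b(c-\lambda)^+$, where $b>0$. Put

$$f(x)=\int f_\lambda(x)\,dG(\lambda),\qquad \alpha(x)=\int(\lambda-c)f_\lambda(x)\,dG(\lambda). \tag{1}$$

The two losses differ by $b(\lambda-c)$. Hence a rule which decides $\lambda\le c$ with probability $d(x)$ has risk

$$R(d,G)=b\int\alpha(x)d(x)\,dx+bE(c-\Lambda)^+ . \tag{2}$$

The minimum $R^*(G)$ is attained by $d_G$, the indicator of $\{\alpha\le0\}$.

**2. The empirical Bayes rules.** Let $X_1,\dots,X_n$ be independent with density $f$. From them we form an estimate $\alpha_n$ of $\alpha$, take $d_n$ to be the indicator of $\{\alpha_n\le0\}$, and write $R_n=E\,R(d_n,G)$.

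The estimates are those of [4]. Fix an integer $r\ge1$ and bandwidths $h_n>0$. Let $K_1$ and $K_2$ be bounded measurable functions which vanish outside some interval $[0,u_0]$ and satisfy

$$\int K_1(u)\,du=1,\qquad \int u^jK_1(u)\,du=0\quad(1\le j<r), \tag{3}$$

$$\int uK_2(u)\,du=1,\qquad \int u^jK_2(u)\,du=0\quad(2\le j<r). \tag{4}$$

(In [4] the $r$th moment of $K_2$ also vanishes. We shall not need this.) With $K(u)=\frac12K_2(u/2)-K_2(u)$, set

$$f_n(x)=\frac1{nh_n}\sum_{j=1}^nK_1\Big(\frac{X_j-x}{h_n}\Big),\qquad f_n^{(1)}(x)=\frac1{nh_n^2}\sum_{j=1}^nK\Big(\frac{X_j-x}{h_n}\Big). \tag{5}$$

Note that $\int u^jK(u)\,du=(2^j-1)\int u^jK_2(u)\,du$. Expanding in powers of $u$, we see from (3) and (4) that every polynomial $p$ of degree less than $r$ satisfies

$$\int K_1(u)p(x+h_nu)\,du=p(x),\qquad \int K(u)p(x+h_nu)\,du=h_np'(x). \tag{6}$$

In both cases below, $-\infty\le a<\infty$, $h$ is positive on $(a,\infty)$, and $f_\lambda(x)=0$ for $x\le a$.

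*Case* I (Robbins [7]). Here $f_\lambda(x)=e^{-\lambda x}\beta(\lambda)h(x)$ for $x>a$. With $v=h'/h$, the estimate is

$$\alpha_n(x)=(v(x)-c)f_n(x)-f_n^{(1)}(x). \tag{7}$$

*Case* II (Samuel [8]). Here $\lambda>0$ and $f_\lambda(x)=\lambda^x\beta(\lambda)h(x)$ for $x>a$. With $w(x)=h(x)/h(x+1)$, the estimate is

$$\alpha_n(x)=w(x)f_n(x+1)-cf_n(x). \tag{8}$$

**3. Three lemmas.** Throughout this section $h$ has $r$ continuous derivatives on $(a,\infty)$. The first lemma collects known facts about the model (compare Section 2 and Lemmas 2 and 3 of [4]).

LEMMA 1. *On $(a,\infty)$ the density $f$ has $r$ continuous derivatives, and*

$$\begin{aligned}\alpha(x)&=(v(x)-c)f(x)-f'(x)&&\text{in Case I},\\ \alpha(x)&=w(x)f(x+1)-cf(x)&&\text{in Case II}.\end{aligned} \tag{9}$$

PROOF. Let $\theta=-\lambda$ in Case I and $\theta=\log\lambda$ in Case II. Then $f=h\xi$, where $\xi(x)=\int e^{\theta x}\beta(\lambda)\,dG(\lambda)$. Since $f$ is integrable, $\xi$ is finite almost everywhere on $(a,\infty)$. Given $x>a$, we may thus choose $t>0$ with $\xi(x\pm t)<\infty$. The bound $e^{\theta x+t|\theta|}\le e^{\theta(x-t)}+e^{\theta(x+t)}$ allows the power series in $s$ of $e^{\theta(x+s)}$ to be integrated term by term for $|s|\le t$. So $\xi$ is analytic, $f$ has $r$ continuous derivatives, and $f'=(h'/h)f+\int\theta f_\lambda\,dG$. This gives the first identity. The second follows from $\lambda f_\lambda(x)=w(x)f_\lambda(x+1)$. ∎

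For fixed $\varepsilon>0$ and $x>a$, define

$$M(x)=\max_{x\le y\le x+\varepsilon}\max\{f(y)^{1/2},\ |f^{(r)}(y)|\}. \tag{10}$$

The next lemma is the main step. It involves no kernel and no particular target of estimation.

LEMMA 2. *Let $x>a$ and $0<\ell\le\varepsilon$, and let $p$ be the Taylor polynomial of $f$ at $x$ of order $r-1$. For every square integrable $\varphi$ vanishing outside $[x,x+\ell]$,*

$$E\Big\{\frac1n\sum_{j=1}^n\varphi(X_j)-\int\varphi p\Big\}^2\le\Big(\frac1n+\ell^{2r+1}\Big)M(x)^2\int\varphi^2 . \tag{11}$$

PROOF. By independence and the Schwarz inequality, the left side is

$$\frac1n\operatorname{Var}\varphi(X_1)+\Big\{\int\varphi\,(f-p)\Big\}^2\le\frac1n\int\varphi^2f+\int\varphi^2\cdot\int_x^{x+\ell}(f-p)^2 .$$

On $[x,x+\ell]$ we have $f\le M(x)^2$ and, by Taylor's theorem, $|f-p|\le M(x)\ell^r$. ∎

The last lemma passes from mean square error to risk. It is a slight sharpening of the reduction used by Johns and Van Ryzin (Lemma 1 of [3] and display (28) of [4]). Integrals containing $|\alpha|^{1-\delta}$ are taken over the set $\{x>a:\alpha(x)\ne0\}$.

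LEMMA 3. *Let $0<\delta<2$, and let $B$ be a finite nonnegative function with $J=\int|\alpha|^{1-\delta}B^\delta<\infty$. Suppose that for all large $n$,*

$$E\{\alpha_n(x)-\alpha(x)\}^2\le s_n^2B(x)^2\qquad\text{for all }x>a, \tag{12}$$

*where $0<s_n\to0$. Then $0\le R_n-R^*(G)\le bJs_n^\delta$ for those $n$, and $R_n-R^*(G)=o(s_n^\delta)$.*

PROOF. Let $\pi_n(x)=\Pr\{d_n(x)\ne d_G(x)\}$. The rules can disagree only if $|\alpha_n-\alpha|\ge|\alpha|$. Hence $\pi_n\le(s_nB/|\alpha|)^2$ wherever $\alpha\ne0$, by Chebyshev's inequality. Apply this to the first factor of $\pi_n=\pi_n^{\delta/2}\pi_n^{1-\delta/2}$. By (2),

$$R_n-R^*(G)=b\int|\alpha|\,\pi_n\le b\,s_n^\delta\int|\alpha|^{1-\delta}B^\delta\,\pi_n^{1-\delta/2}. \tag{13}$$

The factor $\pi_n^{1-\delta/2}$ is at most 1 and tends to 0 wherever $\alpha\ne0$. So the last integral is at most $J$, and it tends to 0 by dominated convergence. ∎

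**4. The rate theorems.** We write $h_n\asymp n^{-1/(2r+1)}$ when the ratio of the two sides stays between positive constants. In [4] the bandwidth condition is printed with the symbol $O$, but it is used in this two-sided sense, in displays (33) and (38) there. Section 5 shows that an upper bound alone would not suffice.

THEOREM 1. *In Case* I, *let $E|\Lambda|<\infty$ and let $h$ have $r\ge2$ continuous derivatives. Suppose that for some $0<\delta<2$ and some $\varepsilon>0$,*

$$\int|\alpha(x)|^{1-\delta}B(x)^\delta\,dx<\infty,\qquad\text{where}\quad B(x)=\max\{1,|v(x)|\}\,M(x). \tag{1.1}$$

*Then the rule given by* (3), (4), (5) *and* (7), *with $h_n\asymp n^{-1/(2r+1)}$, satisfies*

$$R_n-R^*(G)=o\big(n^{-(r-1)\delta/(2r+1)}\big).$$

The integrand in (1.1) is the largest of the four integrands in conditions (3.1)–(3.4) of [4]. It is integrable exactly when all four are, so Theorem 1 contains Theorem 3 of [4].

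PROOF. Put $\ell=2u_0h_n$, and take $n$ so large that $\ell\le\varepsilon$ and $h_n\le1$. The letter $C$ denotes positive constants independent of $x$ and $n$. The bandwidth condition gives $\ell^{2r+1}\le C/n$.

Fix $x>a$. By (5) and (7), $\alpha_n(x)=n^{-1}\sum\varphi(X_j)$, where

$$\varphi(x+h_nu)=h_n^{-1}(v(x)-c)K_1(u)-h_n^{-2}K(u). \tag{14}$$

This function vanishes outside $[x,x+\ell]$, and $|\varphi|\le Ch_n^{-2}\max\{1,|v(x)|\}$. Since $r\ge2$, the Taylor polynomial $p$ of Lemma 2 has $p(x)=f(x)$ and $p'(x)=f'(x)$. Thus, by (6) and (9),

$$\int\varphi p=(v(x)-c)p(x)-p'(x)=\alpha(x).$$

Lemma 2 now gives

$$E\{\alpha_n(x)-\alpha(x)\}^2\le\frac Cn\,M(x)^2\int\varphi^2\le\frac{C}{nh_n^3}\,B(x)^2 .$$

Apply Lemma 3 with $s_n=(C/(nh_n^3))^{1/2}\asymp n^{-(r-1)/(2r+1)}$. ∎

THEOREM 2. *In Case* II, *let $E\Lambda<\infty$ and let $h$ have $r\ge1$ continuous derivatives. Suppose that for some $0<\delta<2$ and some $\varepsilon>0$,*

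$$\int|\alpha(x)|^{1-\delta}B(x)^\delta\,dx<\infty,\qquad\text{where}\quad B(x)=\max\{M(x),\ w(x)M(x+1)\}. \tag{2.1}$$

*Then the rule given by* (3), (5) *and* (8), *with $h_n\asymp n^{-1/(2r+1)}$, satisfies*

$$R_n-R^*(G)=o\big(n^{-r\delta/(2r+1)}\big).$$

Here the integrand is the largest of those in (4.1)–(4.4) of [4]. So Theorem 2 contains Theorem 4 of [4], whose proof is omitted there.

PROOF. Take $\ell$ and $n$ as before. For $z>a$, apply Lemma 2 at $z$ with $\varphi(z+h_nu)=h_n^{-1}K_1(u)$. Then $\int\varphi p=f(z)$ by (6), and $\int\varphi^2\le C/h_n$. Hence $E\{f_n(z)-f(z)\}^2\le CM(z)^2/(nh_n)$. Using this at $z=x$ and $z=x+1$, we obtain from (8) and (9)

$$E\{\alpha_n(x)-\alpha(x)\}^2\le\frac{C}{nh_n}\{w(x)^2M(x+1)^2+c^2M(x)^2\}\le\frac C{nh_n}\,B(x)^2 .$$

Apply Lemma 3 with $s_n=(C/(nh_n))^{1/2}\asymp n^{-r/(2r+1)}$. ∎

**5. An example on the bandwidth condition.** We show that the rate in Case I can fail if one asks only that $h_n\downarrow0$, $nh_n^3\to\infty$ and $h_n=O(n^{-1/(2r+1)})$.

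Take $f_\lambda(x)=\lambda e^{-\lambda x}$ on $(0,\infty)$, the prior density $\lambda e^{-\lambda}$, and $c=1$. This is one of the models in Section 7 of [4]. We have

$$v=0,\qquad f(x)=2(1+x)^{-3},\qquad \alpha(x)=2(2-x)(1+x)^{-4},$$

and (1.1) holds with $\delta=1$ for every $r\ge2$. For large $n$ let $h_n=n^{-1/3}\log n$, and put $\sigma_n=(nh_n^3)^{-1/2}=(\log n)^{-3/2}$.

Fix $0<t<1$ and set $x_n=2-t\sigma_n$, so that $\alpha(x_n)/\sigma_n\to2t/81$. By (14), $\alpha_n(x_n)/\sigma_n$ is a sum of $n$ independent terms, each bounded by $C(nh_n)^{-1/2}\to0$. Its variance is $h_n^3\operatorname{Var}\varphi(X_1)$, which tends to $f(2)\int K^2$. This limit is positive because $\int uK(u)\,du=1$. Its mean tends to $2t/81$, because $\int\varphi\,(f-p)=O(h_n^{r-1})=o(\sigma_n)$.

By Lindeberg's central limit theorem, $\pi_n(x_n)=\Pr\{\alpha_n(x_n)\le0\}$ therefore has a positive limit $\pi(t)$. The equality in (13) and Fatou's lemma give

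$$\liminf_n\ \sigma_n^{-2}\{R_n-R^*(G)\}\ge b\int_0^1\frac{2t}{81}\,\pi(t)\,dt>0 .$$

Thus the excess risk is eventually at least a positive multiple of $(\log n)^{-3}$, and no algebraic rate holds.

**6. Concluding remarks.** In Section 4, neither the constants $C$ nor the threshold for $n$ depends on $G$. The bound $bJs_n^\delta$ of Lemma 3 therefore gives the rates of [4] uniformly over any class of priors with finite mean on which the integral in (1.1), or in (2.1), is bounded for fixed $r$, $\delta$ and $\varepsilon$. The improvement from $O$ to $o$ is asserted only for each fixed prior.

The rules, the integrability conditions and the reduction of excess risk to estimation error are due to Johns and Van Ryzin [3], [4], who built on [7] and [8]. The ingredients of Lemma 2 are also familiar. Exact reproduction of polynomials is a standard device in local polynomial estimation (Tsybakov [11], Proposition 1.12). The idea of controlling both approximation error and noise by the $L^2$ norm of the weights appears in signal denoising; see Goldenshluger and Nemirovski [2]. Bertin and Klutchnikoff [1] give a related general risk bound for pointwise density estimation. The simplification offered here is to apply such a bound to the test statistic of Case I as a whole. The derivative estimate then needs no analysis of its own, no fractional moments of the estimates occur, and Case II follows from the same inequality.

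Later work on this problem has pursued other conclusions. Van Houwelingen [12] and Karunamuni and Yang [6] obtained rates for monotone empirical Bayes tests. Stijnen [10] derived exact rates and limit laws for the conditional risk, and the example in Section 5 is in that spirit. Karunamuni [5] studied minimax rates, and Singh [9] found the exact asymptotic error of kernel estimates of a density and its derivatives. None of these results is needed above.
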